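# The Exact Dimension of Jointly Learned Multilingual Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many dimensions are used when cross-lingual embeddings and a classifier are trained jointly. Ferreira et al. (2016) bounded this number by the number of labels $L$ for the Euclidean co-regularizer, and showed that the bound can fail for others. For the logistic loss with weight decay, we give an exact answer for every convex distance. The largest attainable rank is the dimension of a subspace determined by the distance and the output weights. No model of smaller dimension, convex or not, reproduces the classifier on all datasets, and we characterize the pairs of models that always agree. The sharp Euclidean bound is $L-1$, and only rotation-invariant distances obey it. For the $\ell_1$-distance, all dimensions are generically needed, even with two labels. Its normalized embeddings nevertheless lie within $O(r^{-1/(L-1)})$ of rank $r$, and this exponent is optimal.

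## 1 Introduction

Word vectors shared across languages let a classifier trained in one language be used in another (Klementiev et al., 2012; Hermann and Blunsom, 2014). Their dimension determines the cost of storing and training them, so it is useful to know when extra dimensions can change the classifier.

Ferreira et al. (2016) studied this question for a joint objective, in which a supervised loss is added to a co-regularizer on parallel sentences. Their Proposition 1 treats the squared Euclidean distance, assuming that the matrix of target sentences has full row rank. It makes three statements: $L$ dimensions suffice, the output weights $V$ matter only through $V^\top V$, and the optimal embeddings have rank at most $L$. They report an extension to Mahalanobis-Frobenius norms, and their Proposition 2 shows that the result fails for $\ell_1$, $\ell_\infty$ and $\ell_0$. We know of no later work that identifies what replaces it.

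Related ideas appear in several areas. Argyriou et al. (2009) and Dinuzzo and Schölkopf (2012) characterized representer theorems through monotonicity under orthogonal projections. Permenter and Parrilo (2020) reduced a semidefinite program to the smallest subspace satisfying certain invariance conditions. Ferenczi and López-Abad (2024) studied envelopes of subspaces of Banach spaces, and we borrow their term. Kalman (1963) showed that a linear dynamical system has an essentially unique minimal realization, and our main result follows that pattern.

In this paper, we extend all three statements of Ferreira et al. (2016) to arbitrary convex distances and prove a **matching converse** for each (§3). The upper bounds use a familiar projection argument. The main work is in the converses, which hold for integer word counts and any fixed positive regularization constants. We then specialize the result to Euclidean and $\ell_p$ distances (§4), and find the optimal rate at which $\ell_1$ embeddings can be compressed (§5).

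## 2 The Joint Objective

A **dataset** consists of finite source and target vocabularies, together with:

1. source documents $x^{(1)},\dots,x^{(M)}$ with labels $y^{(m)}\in\{1,\dots,L\}$, where $L\ge2$;
2. parallel sentences $(s^{(1)},t^{(1)}),\dots,(s^{(N)},t^{(N)})$.

Sentences are vectors of nonnegative integer counts, and documents are averages of sentences.

A **distance** is a convex function $\rho:\mathbb R^K\to[0,\infty)$ that vanishes exactly at the origin. A **model** of dimension $K$ is a pair $(\rho,V)$ with $V\in\mathbb R^{K\times L}$. The embedding matrices $P,Q$ have one row per word and $K$ columns, and they minimize

$$
\mathcal F(P,Q)=\frac{\mu}{N}\sum_{n=1}^N\rho\big(P^\top s^{(n)}-Q^\top t^{(n)}\big)+\mathcal L(PV)+\frac{\mu_S}{2}\|P\|^2+\frac{\mu_T}{2}\|Q\|^2. \tag{1}
$$

Here $\mathcal L(W)=\frac1M\sum_m\ell(W^\top x^{(m)},y^{(m)})$, with $\ell(z,y)=\log\sum_je^{z_j}-z_y$. Unmarked norms are Euclidean or Frobenius. We fix $\mu,\mu_S,\mu_T>0$, so the minimizer $(P^*,Q^*)$ exists and is unique.

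**The Classifier.** Shifting all label scores equally changes neither the loss nor the predictions. We therefore put $C=I_L-\mathbf 1\mathbf 1^\top/L$ and $\bar V=VC$, and call $(P^*\bar V,Q^*\bar V)$ the classifier.

## 3 The Dimension of a Co-Regularized Model

Call a subspace $U\subseteq\mathbb R^K$ **stable** if its orthogonal projection satisfies
$$\rho(\Pi_Uz)\le\rho(z)\quad\text{for all }z.$$
Intersections of stable subspaces are stable, because $\rho$ is continuous and $(\Pi_U\Pi_{U'})^j\to\Pi_{U\cap U'}$ (von Neumann, 1950). Hence there is a smallest stable subspace containing the columns of $\bar V$. We call it the **envelope** $E(\rho,V)$, and write $D(\rho,V)$ for its dimension.

If the columns of $B$ are an orthonormal basis of the envelope, then $(z\mapsto\rho(Bz),\,B^\top V)$ is the **reduced model**. It has dimension $D(\rho,V)$ and does not depend on the data. Our main result says that this reduction is lossless, minimal and unique.

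**Proposition 1.** *Let $(\rho,V)$ be any model, with envelope $E$ of dimension $D$.*

1. *The reduced model has the same classifier as $(\rho,V)$ on every dataset. Conversely, there are a single dataset and a $\delta>0$ such that every global minimizer of Eq. 1 in a dimension $K'<D$ gives a classifier at distance at least $\delta$ from that of $(\rho,V)$. This holds for all $V'\in\mathbb R^{K'\times L}$, all nonnegative regularization constants, and all functions $\rho'\ge0$ with $\rho'(0)=0$, convex or not.*
2. *A model $(\rho',V')$ with envelope $E'$ has the same classifier as $(\rho,V)$ on every dataset if and only if there is a linear Euclidean isometry $O$ from $E$ onto $E'$ with $O\bar V=\bar V'$ and $\rho'(Oz)=\rho(z)$ for all $z\in E$.*
3. *On every dataset, $\operatorname{rank}(P^*)\le D$ and $\operatorname{rank}(Q^*)\le D$. On some dataset, both ranks equal $D$.*

*Proof.* See App. A.1–A.2. □

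The converse in the first statement does not follow from the third alone. A classifier has only $L$ columns, and a different distance could conceivably produce them from embeddings of lower rank. We exclude this with a dataset on which the classifier determines a Gram matrix of the embeddings up to a small error.

The reduction itself is valid for any loss if $\bar V$ is replaced by $V$. If some regularization constants vanish, it maps each minimizer to one of rank at most $D$ with the same classifier. The converses are proved for the setting of §2.

## 4 Euclidean and $\ell_p$ Co-Regularizers

For the Euclidean distance every subspace is stable, so $D=\operatorname{rank}(\bar V)\le L-1$, and the reduced distance is again Euclidean. This lowers the bound of Ferreira et al. (2016) to its sharp value, with no rank assumption on the sentences. We can also say exactly which distances behave in this way.

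**Proposition 2.** *Let $K\ge L$. The following are equivalent for a distance $\rho$ on $\mathbb R^K$:*

1. *$\rho(z)$ depends only on $\|z\|$.*
2. *For every $V$ and every dataset, $P^*$ and $Q^*$ have rank at most $L-1$.*
3. *On every dataset, the classifier is determined by $V^\top V$.*

*Proof.* See App. A.3. □

Robustness to outliers therefore does not by itself remove the limitation: the unsquared Euclidean norm and its Huber version have it too. The other $\ell_p$ norms behave differently.

**Proposition 3.** *Let $\rho=\|\cdot\|_p^a$, with $a\ge1$, $1\le p\le\infty$ and $p\ne2$. Then $D(\rho,V)$ is the number of distinct nonzero rows of $\bar V$, counted up to sign.*

*Under the $\ell_1$-distance, $V$ and $V'$ give the same classifier on all datasets if and only if the nonzero rows of $\bar V$ and $\bar V'$, with multiplicities, agree up to order and signs.*

*Proof.* See App. A.4. □

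If $V$ has independent Gaussian entries, then $D=K$ almost surely. Thus, already for $L=2$, every dimension $K$ has an $\ell_1$ model that no smaller model can imitate. If $V$ has entries $\pm1$, however, then $D\le2^{L-1}-1$ for all $K$. Whether the $\ell_1$-distance escapes a bound in terms of $L$ depends on how $V$ is chosen.

## 5 Approximate Limitations of the $\ell_1$ Co-Regularizer

Rank counts every direction, however little it is used. Once a small error is allowed, the number of labels limits the $\ell_p$ distances as well.

**Proposition 4.** *Let $\rho$ be a distance invariant under permutations of the coordinates, and let the rows of $\bar V$ have norm at most $\beta/\sqrt K$. Consider datasets whose documents have norm at most $X$, and let $r\ge1$ be an integer.*

1. *There is a $\hat V\in\mathbb R^{K\times L}$ with $D(\rho,\hat V)\le r$ such that, on all these datasets, replacing $V$ by $\hat V$ moves the embeddings and the classifier by at most $c\,r^{-1/(L-1)}$. The constant $c$ depends only on $\beta,X,\mu_S,\mu_T$.*
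2. *For $\rho=\|\cdot\|_1$, $\beta=X=1$ and $K=2r$, there are such a $V$ and such a dataset for which $P^*$ is at distance at least $c'r^{-1/(L-1)}$ from every matrix of rank at most $r$. The constant $c'>0$ depends only on $L$ and $\mu_S$.*

*Proof.* See App. A.5. □

For fixed $L$, the worst-case rank needed to approximate normalized $\ell_1$ embeddings within $\varepsilon$ is therefore $\Theta(\varepsilon^{-(L-1)})$. The worst case is over all $K$, all vocabularies and all parallel corpora.

## 6 Conclusions

One subspace determines the largest rank, the smallest sufficient dimension and the equivalence class of a convex co-regularized model. Its dimension is at most $L-1$ for rotation-invariant distances, and generically $K$ for $\ell_p$ distances with $p\neq2$. For $\ell_1$, the number $L-1$ returns as the optimal exponent of approximation. We have not determined whether the classifier alone can be approximated at a faster rate, or the exact rank under noise-contrastive co-regularizers.

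## A Proofs

We use two standard facts repeatedly.

**Continuity.** Suppose that continuous objectives converge locally uniformly, their minimizers stay bounded, and the limit has a unique minimizer. Then the minimizers converge to it. Below, boundedness follows by comparison with the origin, since all terms are nonnegative and one is a positive definite quadratic. Likewise, if we add $\kappa\Psi$ with $\Psi\ge0$ continuous and $\Psi(0)=0$, every limit point of minimizers as $\kappa\to\infty$ is a minimizer subject to $\Psi=0$.

**Sensitivity** (cf. Danskin, 1967). Let $Z_t$ minimize $\Phi+t\Psi$, with optimal value $v(t)$. Evaluating each objective at the other's minimizer gives
$$
(t'-t)\Psi(Z_{t'})\le v(t')-v(t)\le(t'-t)\Psi(Z_t). \tag{2}
$$
This needs no convexity. If $\Psi(Z_t)$ is continuous in $t$, it is the derivative of $v$, one-sided at endpoints.

### A.1 Simulating General Problems with Word Counts

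Call a matrix *admissible* if it is symmetric, rational, entrywise nonnegative and strictly diagonally dominant. Such matrices are positive definite. A **weighted dataset** has count vectors $s_i,t_i,x_j$, labels $y_j$, rational weights $w_i,c_j\ge0$, and admissible matrices $\Gamma_S,\Gamma_T$. Its objective is
$$
\begin{aligned}
&\mu\sum_iw_i\rho(P^\top s_i-Q^\top t_i)+\sum_jc_j\ell(V^\top P^\top x_j,y_j)\\
&\qquad+\frac{\mu_S}2\operatorname{tr}(P^\top\Gamma_S^{-1}P)+\frac{\mu_T}2\operatorname{tr}(Q^\top\Gamma_T^{-1}Q).
\end{aligned}\tag{3}
$$

**Lemma 1.** *For every weighted dataset there are an ordinary dataset and matrices $A_S,A_T$ such that, whenever $(\tilde P,\tilde Q)$ minimizes Eq. 1, $(A_S^\top\tilde P,A_T^\top\tilde Q)$ minimizes Eq. 3. The same construction works for all dimensions, all $V$, all functions $\rho\ge0$ and all nonnegative regularization constants.*

*Proof.* Choose a positive integer $m\ge\max(\sum w_i,\sum c_j)$ that clears all denominators. For $\Gamma\in\{\Gamma_S,\Gamma_T\}$, form a matrix $A$ with $m\Gamma_{ab}$ rows equal to $(e_a+e_b)^\top$ for each $a<b$, and $m(\Gamma_{aa}-\sum_{b\ne a}\Gamma_{ab})$ rows equal to $e_a^\top$ for each $a$. Then $A$ has entries in $\{0,1\}$ and $A^\top A=m\Gamma$.

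The new words are the rows of $A_S$ and $A_T$. Include $mw_i$ copies of the pair $(A_Ss_i,A_Tt_i)$ and $mc_j$ copies of the document $(A_Sx_j,y_j)$. Pad to $N=M=m^2$ with examples that use only one fresh word in each language. The fresh words form an independent subproblem, and we give them zero rows in $A_S,A_T$.

The remaining data terms equal $1/m$ times those of Eq. 3, evaluated at $P=A_S^\top\tilde P$ and $Q=A_T^\top\tilde Q$. Moreover,
$$\min\{\|\tilde P\|^2:A_S^\top\tilde P=P\}=\tfrac1m\operatorname{tr}(P^\top\Gamma_S^{-1}P),$$
and similarly for $Q$. Partial minimization thus gives $1/m$ times Eq. 3, plus a constant. □

A **probe** is an objective in $\Theta\in\mathbb R^{n\times K}$ of the form
$$
\Phi(\Theta)=\tfrac12\operatorname{tr}(\Theta^\top H\Theta)+\sum_iw_i\rho(\Theta^\top a_i)+\sum_jc_j\ell(V^\top\Theta^\top x_j,y_j). \tag{4}
$$
Here $H\succ0$, the weights $w_i,c_j\ge0$ are real, and $a_i,x_j\in\mathbb R^n$ are arbitrary. Probes and weighted datasets are both closed under *direct sums*, in which objectives on disjoint sets of rows are added.

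**Lemma 2.** *Given a probe, finitely many models and $\varepsilon>0$, there is a weighted dataset with $n$ designated words in each language such that, for each of the models, the designated rows of the optimal $P$ and of the optimal $Q$ are both within $\varepsilon$ of the probe's minimizer.*

*Proof.* By continuity we may perturb the probe. We may therefore assume that $a_i,x_j,w_i/\mu,c_j$ are rational and that
$$H=(\mu_S+\mu_T)\sum_{b\in\mathcal B}\lambda_bbb^\top,$$
where the $\lambda_b$ are positive rationals and the finite set $\mathcal B\subset\mathbb Q^n$ contains $0,e_1,\dots,e_n$ and all $a_i,x_j$. To obtain this form, approximate a spectral decomposition of $H$ and add the required vectors with tiny coefficients.

Create a source word and a target word for each $b\in\mathcal B$, and set $\Gamma_S=\Gamma_T=\operatorname{diag}(1/\lambda_b)$. Pair source word $a_i$ with target word $0$, with weight $w_i/\mu$. Use source word $x_j$ as a document, with label $y_j$ and weight $c_j$. Let $Y$ be the matrix with rows $b^\top$. At $P=Q=Y\Theta$, Eq. 3 equals $\Phi(\Theta)$.

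It remains to enforce this form. Add the following pairs, each with weight $\kappa$:

- source word $b$ with target word $b$, for each $b\in\mathcal B$;
- $(g^++\mathbf1,\,g^-+\mathbf1)$, for each $g$ in a basis of $\ker Y^\top$ consisting of integer vectors, where $g^\pm$ are the positive and negative parts of $g$.

These terms all vanish exactly when $P=Q$ and $P^\top g=0$ on $\ker Y^\top$, that is, when $P=Q=Y\Theta$ for some $\Theta$. Let $\kappa\to\infty$ and designate the words $e_1,\dots,e_n$. □

**Lemma 3.** *The rows of the minimizer of Eq. 1, and of any probe, lie in $E$. Some probe has a minimizer with row space exactly $E$.*

*Proof.* Project every row onto $E$. The loss is unchanged, since $\Pi_E\bar V=\bar V$. By stability, no $\rho$-term increases. The quadratic term decreases strictly unless all rows were already in $E$. This proves the first claim.

Let $R\subseteq E$ be the set of all vectors $\Theta^\top a$, where $\Theta$ minimizes some probe and $a$ is arbitrary. Taking direct sums shows that $R$ is a subspace, hence closed, and that it is the row space of a single probe's minimizer. It suffices to show that $R$ contains the columns of $\bar V$ and is stable.

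The minimizer of the one-row probe $\frac12\|\theta\|^2+c\,\ell(V^\top\theta,y)$ satisfies
$$\theta/c=V\big(e_y-\operatorname{softmax}(V^\top\theta)\big).$$
Letting $c\to0$ gives $\bar Ve_y\in R$.

Now take $u=\Theta_0^\top a\in R$, where $\Theta_0$ minimizes $\Phi$. For $\lambda,\varepsilon>0$, add a row $\theta$ and consider
$$\Phi(\Theta)+\varepsilon\Big(\tfrac12\|\theta-\Theta^\top a\|^2+\lambda\rho(\theta)\Big).$$
Its quadratic part is positive definite, so it is a probe. Its optimal new row is $\operatorname{prox}_{\lambda\rho}(\Theta^\top a)$, where $\operatorname{prox}_{\lambda\rho}(z)$ minimizes $\frac12\|\cdot-z\|^2+\lambda\rho$ and is continuous in $z$. Eliminating $\theta$ leaves $\Phi$ plus $\varepsilon$ times a fixed nonnegative continuous function. So the optimal $\Theta$ tends to $\Theta_0$ as $\varepsilon\to0$, and $u_\lambda:=\operatorname{prox}_{\lambda\rho}(u)\in R$.

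The vector $(u-u_\lambda)/\lambda$ lies in $R$ and is a subgradient of $\rho$ at $u_\lambda$. Hence $\rho(u_\lambda+h)\ge\rho(u_\lambda)$ for all $h\perp R$. Since $\frac12\|u_\lambda-u\|^2\le\lambda\rho(u)$, letting $\lambda\to0$ gives $\rho(u+h)\ge\rho(u)$. Thus $R$ is stable. □

### A.2 Proof of Proposition 1

**Statement 3.** Lemma 3 gives the upper bound, and a probe whose minimizer has rank $D$. Having rank at least $D$ is an open condition, so Lemma 2 gives a weighted dataset on which both embeddings have rank at least $D$. Lemma 1 transfers this to an ordinary dataset, because $\operatorname{rank}(\tilde P)\ge\operatorname{rank}(A_S^\top\tilde P)$, and likewise for $\tilde Q$.

**Statement 1.** By Lemma 3, we may substitute $P=P'B^\top$ and $Q=Q'B^\top$ in Eq. 1. This gives the objective of the reduced model, with the same label scores.

For the converse, assume $D\ge1$. Start from the weighted dataset just constructed. Add a small positive rational to every entry of $\Gamma_S$, keeping it admissible and keeping the optimal source matrix $P_0$ of rank $D$. Put
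$$H_0=\Gamma_S^{-1},\qquad\Sigma=\frac{\mu_S}2P_0P_0^\top.$$
Choose $\eta>0$ such that every matrix entrywise within $\eta$ of $\Sigma$ has rank at least $D$.

Every rational symmetric $H$ close to $H_0$ has an admissible inverse. For such $H$ and rational $t\in[0,1]$, let $\mathcal I(H,t)$ be the weighted dataset with $\Gamma_S=H^{-1}$ and document weights $tc_j$. Let $v(H,t)$ be its optimal value. Let $\mathcal J$ be the set of matrices $\pm\frac12(e_ae_b^\top+e_be_a^\top)$. By Eq. 2 and continuity, there is a small rational $h>0$ with
$$
v(H_0+hJ,1)-v(H_0,1)\ge h\big(\langle\Sigma,J\rangle-\eta/2\big)\qquad\text{for all }J\in\mathcal J. \tag{5}
$$

Set $\mathcal H=\{H_0\}\cup(H_0+h\mathcal J)$ and $\Lambda_0=(\sum_jc_j)\log L$. Fix an integer $k\ge8\Lambda_0/(h\eta)$. Our dataset is the result of applying Lemma 1 to the direct sum of the blocks $\mathcal I(H,i/k)$, for $H\in\mathcal H$ and $1\le i\le k$.

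A global minimizer on this dataset yields a minimizer of each block. Let $\Lambda(H,i)$ be the value of $\sum_jc_j\ell(V^\top P^\top x_j,y_j)$ at the minimizer of block $(H,i/k)$. It is a continuous function of the classifier on our dataset, and this function does not depend on the model. Choose $\delta>0$ such that moving the classifier of $(\rho,V)$ by less than $\delta$ changes each $\Lambda(H,i)$ by at most $\Lambda_0/k$.

Suppose that a competitor, whose quantities we mark with primes, has a classifier this close. At $t=0$ the origin is optimal for both objectives, with value $0$, and there the sum defining $\Lambda$ equals $\Lambda_0$. Summing Eq. 2 over $t=0,1/k,\dots,1$ and using $\Lambda\ge0$ gives
$$0\le v(H,1)-\frac1k\sum_{i=1}^k\Lambda(H,i)\le\frac{\Lambda_0}k,$$
and the same holds with primes. Therefore
$$|v(H,1)-v'(H,1)|\le2\Lambda_0/k\le h\eta/4\qquad\text{for all }H\in\mathcal H.$$

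Let $P_0'$ be the competitor's source matrix in block $(H_0,1)$, and put $\Sigma'=\frac{\mu_S'}2P_0'P_0'^\top$. By Eqs. 2 and 5,
$$h\langle\Sigma',J\rangle\ge v'(H_0+hJ,1)-v'(H_0,1)\ge h\big(\langle\Sigma,J\rangle-\eta\big).$$
Since $\mathcal J=-\mathcal J$, the matrix $\Sigma'$ is entrywise within $\eta$ of $\Sigma$. Hence $K'\ge\operatorname{rank}(\Sigma')\ge D$.

**Statement 2.** If $O$ exists, the two reduced objectives differ by an orthogonal change of variables that preserves the classifier.

Conversely, suppose that the classifiers agree on all datasets. By Lemma 1 they agree on weighted datasets. By Lemma 2, the minimizers $\Theta,\Theta'$ of any probe under the two models satisfy
$$\Theta\bar V=\Theta'\bar V'. \tag{6}$$

Multiply all the $c_j$ of a probe by $t\in[0,1]$. Both optimal values vanish at $t=0$, and their derivatives in $t$ agree by Eqs. 2 and 6. So the two models have the same optimal value on every probe. Differentiate this common value with respect to $H$, and also with respect to the weight of an additional term $\rho(\Theta^\top a)$ at weight zero. This gives
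$$\Theta\Theta^\top=\Theta'\Theta'^\top,\qquad\rho(\Theta^\top a)=\rho'(\Theta'^\top a)\quad\text{for all }a.$$

By Lemma 3 and a direct sum, we can choose one probe for which $\Theta$ and $\Theta'$ have row spaces $E$ and $E'$. The first identity makes $O:\Theta^\top a\mapsto\Theta'^\top a$ a well-defined isometry from $E$ onto $E'$. The second gives $\rho'\circ O=\rho$ on $E$. Finally, Eq. 6 gives $\bar V'^\top Oz=\bar V^\top z=(O\bar V)^\top Oz$ for all $z\in E$. The columns of $\bar V'$ and $O\bar V$ lie in $E'$, so these matrices are equal. □

### A.3 Proof of Proposition 2

Assume (1). A convex radial function minimized at the origin is nondecreasing in the radius. Hence all subspaces are stable, and Prop. 1 gives (2). If $V^\top V=V'^\top V'$, then $V'=OV$ for an orthogonal $O$, and Prop. 1 gives (3).

Assume (3), and let $\|z\|=\|z'\|$. Take a nonzero $b\perp\mathbf1$ in $\mathbb R^L$. The matrices $zb^\top$ and $z'b^\top$ give the same classifiers. The isometry of Prop. 1 then maps $z$ to $z'$, so $\rho(z)=\rho(z')$.

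Assume (2). Every subspace of dimension $L-1$ is the column space of some $\bar V$. By Prop. 1 it equals its envelope, so it is stable. Since $L-1<K$, every line through the origin is an intersection of such subspaces, and is stable too.

We finish with the rotation argument of Dinuzzo and Schölkopf (2012). Let $z,z'$ have equal norm and form an angle $\alpha$. Projecting successively onto $j$ equally spaced lines leading from $z$ to $z'$ gives $\rho(\cos^j(\alpha/j)\,z')\le\rho(z)$. Letting $j\to\infty$ yields $\rho(z')\le\rho(z)$, and symmetry gives (1). □

### A.4 Proof of Proposition 3

The first part is a finite-dimensional form of the description of contractive projections due to Douglas (1965) and Ando (1966). We give a direct argument.

Group the nonzero rows of $\bar V$ into classes $I$ of rows that are equal up to sign. Write $\bar V=\sum_I\chi_Iv_I^\top$, where $\chi_I\in\{0,\pm1\}^K$ has support $I$. The span $U$ of the $\chi_I$ is the fixed space of the group of signed permutations that fix $\bar V$. Hence $\Pi_U$ is the average of this group, and $U$ is stable by convexity. Thus $E\subseteq U$.

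Conversely, $\Pi_E$ is a contraction in $\ell_p$. Being symmetric, it is also a contraction for the conjugate exponent. By the Riesz–Thorin theorem it is a contraction for all exponents between these two, including some $q\in(2,\infty)$. Each $z\in E$ therefore minimizes $\|\cdot\|_q^q$ on $z+E^\perp$, and taking the gradient gives
$$\big(\operatorname{sign}(z_k)|z_k|^{q-1}\big)_{k}\in E.$$
Normalize so that $\|z\|_\infty=1$ and iterate this map. In the limit, $E$ contains the signed indicator of the coordinates where $|z_k|$ is largest. Subtracting it and repeating, we obtain the signed indicator of every nonzero level set of $|z|$. For $z=\bar Vb$ with generic $b$, these are the vectors $\pm\chi_I$. Hence $E=U$.

For the $\ell_1$-distance, the isometry in Prop. 1 preserves both the $\ell_1$ norm and the Euclidean norm. The extreme points of the $\ell_1$ ball of $E$ are $\pm\chi_I/|I|$, with squared Euclidean norm $1/|I|$. So the isometry maps each $\chi_I$ to some $\pm\chi_{I'}$ with $|I'|=|I|$, and $O\bar V=\bar V'$ gives $v'_{I'}=\pm v_I$. Conversely, a matching of the rows defines such an isometry. □

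### A.5 Proof of Proposition 4

Put $d=L-1$.

**Statement 1.** Let $\varepsilon=3r^{-1/d}$. If $\varepsilon\ge1$, take $\hat V=0$. Otherwise, choose a maximal set of rows of $\bar V$ with pairwise distances greater than $\varepsilon\beta/\sqrt K$. The rows lie in a $d$-dimensional ball of radius $\beta/\sqrt K$, so by comparing volumes this set has at most $(1+2/\varepsilon)^d\le r$ elements. Form $\hat V$ by rounding each row to a nearest element.

In both cases $\|\hat V\|\le\beta$ and $\|\bar V-\hat V\|\le\varepsilon\beta$. The vectors that are constant on each class of equal rows of $\hat V$ form a stable subspace, because the projection onto them is an average of permutations. Hence $D(\rho,\hat V)\le r$.

Let $(P,Q)$ and $(\hat P,\hat Q)$ be the two minimizers. Put $f(Z)=\mathcal L(Z\bar V)$ and $\hat f(Z)=\mathcal L(Z\hat V)$. The gradient of $\mathcal L$ has norm at most $\sqrt2X$ and is $X^2$-Lipschitz. The optimality conditions and monotonicity of the co-regularizer's subdifferential give
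$$
\begin{aligned}
\mu_S\|P-\hat P\|^2+\mu_T\|Q-\hat Q\|^2
&\le-\langle\nabla f(P)-\nabla\hat f(\hat P),P-\hat P\rangle\\
&\le\|\nabla f(\hat P)-\nabla\hat f(\hat P)\|\,\|P-\hat P\|\\
&\le\big(\sqrt2X+X^2\beta\|\hat P\|\big)\,\varepsilon\beta\,\|P-\hat P\|,
\end{aligned}
$$
where the second line uses convexity of $f$. Zero is a subgradient of the co-regularizer at the origin, so monotonicity also gives
$$\mu_S\|\hat P\|^2+\mu_T\|\hat Q\|^2\le\sqrt2X\beta\|\hat P\|.$$
Thus $\hat P,\hat Q$ are bounded and the embeddings move by $O(\varepsilon)$, with constants as claimed. Finally,
$$\|P\bar V-\hat P\hat V\|\le\beta\|P-\hat P\|+\varepsilon\beta\|\hat P\|,$$
and likewise for $Q$.

**Statement 2.** Lemma 1 rescales documents and embeddings, so we need a separate construction that controls their size.

*Step 1: Simulating a seminorm.* Fix $V$, labeled documents on $n$ source words, and a seminorm $\nu$ on $\mathbb R^n$. Write $p_k$ for the columns of $P\in\mathbb R^{n\times K}$. We claim that the minimizer of
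$$
\sum_{k=1}^K\nu(p_k)+\mathcal L(PV)+\frac{\mu_S}2\|P\|^2 \tag{7}
$$
is a limit of the first $n$ rows of optimal $\ell_1$ source embeddings, for datasets with these same documents.

By continuity, we may assume that $\nu$ is a norm whose unit ball is a rational polytope. Then $\nu(p)=\min\{\|\xi\|_1:Z\xi=p\}$ for a rational matrix $Z$. Write $Z=Z^+-Z^-$, with both matrices rational and entrywise positive. Add a source word and a target word for each column of $Z$. Let $p',q$ be their entries in one embedding column. For a positive integer $\kappa$, put $\xi'=\kappa^2p'$ and $\xi=\kappa^2q$, and consider
$$
\|2\xi'-\xi\|_1+\kappa\|\xi'-\xi\|_1+\kappa\|p+Z^-\xi'-Z^+\xi\|_1. \tag{8}
$$
This is a sum of terms $|\langle s,(p,p')\rangle-\langle t,q\rangle|$ with nonnegative rational $s,t$. Multiply these vectors by a large integer $a$ that clears denominators, and use them as sentence pairs. Pad with fresh words to $N=\lceil\mu a\rceil$ pairs. Apart from the independent padding, the co-regularization term is $\mu a/N$ times Eq. 8, summed over the columns.

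Let $\kappa,a\to\infty$, so that $\mu a/N\to1$. Comparison with the origin bounds $P$, and Eq. 8 then bounds $\xi$ and $\xi'$. The weight decay on $p',q$ therefore tends to zero. Every limit point has $\xi'=\xi$ and $p=Z\xi$ in each column. Comparing with any fixed point that satisfies these constraints shows that the limiting $P$ minimizes Eq. 7. This proves the claim.

*Step 2: Choosing the seminorm.* Identify $\mathbf1^\perp\subset\mathbb R^L$ isometrically with $\mathbb R^d$. Take $n=L+1+K$, so that $\mathbb R^{d+1}\times\mathbb R^K$ is a subspace of $\mathbb R^n$. From a grid with $\lceil K^{1/d}\rceil$ points per side, choose $u_1,\dots,u_K\in[1,2]^d$ with pairwise distances at least $K^{-1/d}$. Define the following vectors in $\mathbb R^{d+1}$:
$$\omega_k=(u_k,1),\qquad b_k=\omega_k/\|\omega_k\|,\qquad o=(2,\dots,2,-1).$$
Dividing by the last coordinate recovers $\omega_k$ from $b_k$. This map is Lipschitz on the part of the unit ball where that coordinate is at least $(4d+1)^{-1/2}$. Also $\|\omega_k\|\ge\sqrt2$. So there is $c_d>0$, depending only on $d$, such that $\eta=c_dK^{-1/d}$ satisfies
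$$\eta^2\le\tfrac12(\|\omega_k\|-1)\|b_k-b_l\|^2\qquad(k\ne l).$$
Set
$$\theta_k=\big((\|\omega_k\|-1)b_k,\ \eta e_k\big),\qquad g_k=\big(o+b_k,\ -\eta e_k\big).$$
Since $\langle\omega_k,o\rangle\ge2d-1>0$ and $\langle b_k,b_l\rangle>0$, we have for $k\ne l$
$$\langle\theta_k,g_l\rangle\ge0,\qquad\langle\theta_k,g_k-g_l\rangle=\tfrac12(\|\omega_k\|-1)\|b_k-b_l\|^2-\eta^2\ge0.$$
Thus $g_k$ is a subgradient of $\max_l|\langle\cdot,g_l\rangle|$ at $\theta_k$.

Let $\alpha=1/(4\sqrt{dK})$ and $\gamma=\min\{\mu_S,1/(3L)\}$. Let $V$ have rows $v_k=\alpha(u_k+2\cdot\mathbf1_d)\in\mathbf1^\perp$. Then $\bar V=V$ and $\|v_k\|\le1/\sqrt K$. Define
$$\nu(p)=\gamma\alpha\max_l|\langle p,g_l\rangle|,\qquad p_k=\frac{\gamma\alpha}{\mu_S}\theta_k.$$
Because $\alpha(\theta_k+g_k)=(v_k,0,0)$, we obtain
$$\gamma(v_k,0,0)\in\mu_Sp_k+\partial\nu(p_k). \tag{9}$$

*Step 3: Choosing the labels.* Let $P$ have columns $p_k$, and let $W_1,\dots,W_L$ be the first $L$ rows of $PV$. The first $L$ coordinates of $p_k$ have norm at most $\gamma/(2\mu_S\sqrt K)$. Hence the entries of $W_j$ have absolute value at most $\gamma/(2\mu_S)\le\frac12$. Every entry of $\operatorname{softmax}(W_j)$ is then at least $1/(eL)>\gamma$, so
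$$\pi_j=\operatorname{softmax}(W_j)+L\gamma\,Ce_j$$
is a probability vector.

For $j,y\le L$, let a fraction $\pi_{jy}/L$ of the documents consist of the single word $j$ and carry label $y$. Then $\nabla\mathcal L(PV)$ has top block $-\gamma C$ and is zero elsewhere. The gradient of the loss with respect to $p_k$ is therefore $-\gamma(v_k,0,0)$. By Eq. 9, $P$ minimizes Eq. 7.

The last $K$ rows of $P$ form the matrix $(\gamma\alpha\eta/\mu_S)I_K$. With $K=2r$, the distance from $P$ to any matrix of rank at most $r$ is thus at least
$$\frac{\gamma\alpha\eta}{\mu_S}\sqrt{K-r}=\frac{\gamma c_d}{4\sqrt{2d}\,\mu_S}\,(2r)^{-1/d}.$$
Approximating the document fractions by rationals and applying Step 1 gives an ordinary dataset that retains at least half of this bound. Its documents are single words, so they have norm $1$. □
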